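# Strong approximation and a law of the iterated logarithm for nonparametric regression estimators in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the sums that define kernel type regression estimators by Gaussian sums with the same covariances. The observations are i.i.d. in $\mathbb R^d\times\mathbb R$, with no smoothness assumed of their law, and the kernels have bounded variation with respect to axis-parallel boxes. Per unit of variation, the almost sure error is $o(n^{1/p})$ if the response has a moment of order $p>2$, and this condition is necessary. For bounded responses the error is $O((\log n)^{d+3})$. The proof shows that the empirical process of any distribution function on $\mathbb R^d$ can be placed within $O_P(n^{-1/2}(\log n)^{d+2})$ of a Brownian bridge. A law of the iterated logarithm follows under growth and entropy conditions on the kernels. We treat Nadaraya–Watson estimators with power-law bandwidths and orthogonal series estimators.

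*AMS subject classification.* Primary 60F15, 60F17; secondary 62G08.

*Key words and phrases.* Nonparametric regression, strong approximation, law of the iterated logarithm, multivariate empirical process, martingale embedding.

## 1. Introduction and background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $EY^2<\infty$. Kernel and orthogonal series estimators of $m(x)=E(Y\mid X=x)$ are built from averages $n^{-1}\sum_{i\le n}K_n(X_i)Y_i$. Their fluctuations are therefore governed by

$$S_n(K)=\sum_{i=1}^n\{K(X_i)Y_i-EK(X)Y\}.\tag{1.1}$$

Following Hall (1981), Härdle (1984) treated $d=1$ in two steps. His Theorem 1 replaces $S_n(K_n)$ by a Gaussian sequence, and his Theorem 2 infers a law of the iterated logarithm (LIL). The main error term is the variation of $K_n$ times $a_n(\log n)^2$, where $a_n$ is a truncation level for $Y$. If $Y$ is centred, independent of $X$ and has tails of order $y^{-p}$, his conditions (with the kernel left untruncated) force $p>4$. He pointed out that a comparable theorem for $d\ge2$ depends on an open problem: to approximate the multivariate empirical process at a rate like those known in one and two dimensions.

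At the scale of the LIL much has been done since. Hall (1991) treated kernel regression with multivariate design under finite variance. Einmahl and Mason (1997) obtained a Gaussian approximation and a compact LIL for local empirical processes. Arcones (1997) gave necessary and sufficient conditions for the LIL in a class of triangular arrays.

Finer approximations have remained sensitive to the dimension. For the empirical process, the rate $n^{-1/2}\log n$ on the line is due to Komlós, Major and Tusnády (1975), and the rate $n^{-1/2}(\log n)^2$ for the uniform law on the square to Tusnády (1977). In dimension $d$, Massart (1989) and Rio (1994) obtained $n^{-1/(2d)}$, up to logarithms, under conditions on the distribution. Refinements and extensions are given by Koltchinskii (1994), Rio (1996) and Cattaneo and Yu (2025), the last of whom allow a response variable. Rio (1993) considered sums over a lattice. In three or more dimensions, all the bounds known to us for the empirical distribution function lose a power of $n$. For Euclidean balls such a loss cannot be avoided (Beck, 1985).

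We show that for boxes no power of $n$ is lost, whatever the dimension and the distribution. This settles the problem just mentioned, up to the exponent of the logarithm. Uniformly over kernels of variation at most one, we approximate (1.1) with error $o(n^{1/p})$ when $E|Y|^p<\infty$, $p>2$. That rate is already the best possible for the single kernel $K\equiv1$. For bounded $Y$ the error is $O((\log n)^{d+3})$.

For $d=1$ this last exponent is larger than the exponent 2 stated by Härdle. His argument, however, applies Tusnády's theorem after a Rosenblatt transformation. That transformation does not in general map quadrants to quadrants, and the theorem concerns one sample size at a time. We use neither.

Our construction is based on the martingale method of Eldan, Mikulincer and Zhai (2020). They bound the mean square Euclidean distance between a sum of random vectors and a Gaussian vector, a quantity that grows with the dimension. The new step is a dimension-free bound in every fixed direction, for one and the same coupling. We combine it with the dyadic factorization of boxes familiar from discrepancy theory (see Matoušek, Nikolov and Talwar, 2020).

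The general results are stated in Section 2 and proved in Section 3. Section 4 gives the optimal approximation rate for the Nadaraya–Watson estimator at a point, for power-law bandwidths and a moment condition. Section 5 deals with orthogonal series.

## 2. Strong approximation and a law of the iterated logarithm for a triangular array

Let $Z_1,Z_2,\dots$ be independent random elements of Polish spaces. A *coupling* is a probability space carrying a copy of $(Z_i)$ and mutually independent centred Gaussian processes $G_i$. Here $G_i$ is indexed by the square integrable functions $\xi$ of $Z_i$, and $EG_i(\xi)G_i(\xi')=\operatorname{cov}(\xi,\xi')$. Put

$$D_i(\xi)=\xi-E\xi-G_i(\xi).$$

The map $D_i$ is linear and continuous in $L^2$. Suprema over uncountable classes are essential suprema, so they may be taken over countable $L^2$-dense subclasses. When $Z_i=(X_i,Y_i)$, the Gaussian variables

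$$T_n(K)=\sum_{i=1}^nG_i(K(X_i)Y_i)$$

have the same covariances as the $S_n(K)$, jointly in $n$ and $K$.

A *box* is a product of $d$ intervals of any kind, possibly unbounded or degenerate. The *variation* $V(K)$ is the infimum of the numbers $c$ for which $K$ is the pointwise limit of a sequence of finite sums $\sum_j\alpha_jI_{R_j}$, with boxes $R_j$ and $\sum_j|\alpha_j|\le c$.

On the line, $V(K)\le\sup|K|+\int|dK|$. In general $V$ is invariant under translations and dilations, and $V(K\otimes K')\le V(K)V(K')$. For compactly supported $K$ of class $C^d$ we have $V(K)\le\int|\partial_1\cdots\partial_dK|$.

**THEOREM 1.** *Let $A_1\supset A_2\supset\cdots$ be Borel subsets of $\mathbb R^d$, and put*

$$\Delta_n=\sup\{|S_n(K)-T_n(K)|:\ V(K)\le1,\ K=0\text{ off }A_n\}.$$

(a) *Suppose that $0<b_n\uparrow\infty$ and that, for some $q\ge2$,*

$$\sum_{n=1}^\infty E\big[\min\{|Y/b_n|^2,|Y/b_n|^q\}\,I(X\in A_n)\big]<\infty.\tag{2.1}$$

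*Then there is a coupling with $\Delta_n=o(b_n)$ a.s.*

(b) *Let $A_n=\mathbb R^d$ and $2<p<\infty$. A coupling with $\Delta_n=o(n^{1/p})$ a.s. exists if and only if $E|Y|^p<\infty$.*

(c) *If $Y$ is bounded and $\lambda_n=\sum_{i\le n}P(X\in A_i)\to\infty$, there is a coupling with $\Delta_n=O((\log\lambda_n)^{d+3})$ a.s.*

The sets $A_n$ let the error depend on the number of observations that the kernel actually uses. Theorem 1 comes from the following inequalities, which do not require identical distributions and so also cover fixed designs.

**THEOREM 2.** *Let $Z_1,\dots,Z_N$ be independent, let $X_i\in\mathbb R^d$ and $Y_i\in L^2$ be functions of $Z_i$, and put*

$$\Xi=\sup_{R\text{ a box}}\Big|\sum_{i=1}^ND_i\big(Y_iI(X_i\in R)\big)\Big|.$$

(a) *For each $2\le p<\infty$ there is a coupling with*

$$E\,\Xi^p\le C(p,d)\sum_{i=1}^NE|Y_i|^p.$$

(b) *If $|Y_i|\le1$ and $L=\log(e+\sum_iP(Y_i\ne0))$, there is a coupling with*

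$$P\{\Xi>C(d)L^{d+1}(L+s)\}\le e^{-s},\qquad s\ge0.$$

For $d=1$ and $X_i=i$, part (a) is the inequality of Sakhanenko (1985). Thus his bound holds for all boxes at once, with only the constant changed.

Taking $Y_i=1$ in part (b) gives the announced approximation of the empirical distribution function $F_n$. For every distribution function $F$ on $\mathbb R^d$ and every $n\ge2$ there is an $F$-Brownian bridge $B_F$ with

$$P\Big\{\sup_x\big|n^{1/2}(F_n(x)-F(x))-B_F(x)\big|>C(d)\,\frac{(\log n)^{d+1}(\log n+s)}{n^{1/2}}\Big\}\le e^{-s}.\tag{2.2}$$

All our couplings are obtained from one lemma. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

**LEMMA 1.** *Let $\Phi_{ia}$, with $a$ in a countable set, be functions of $Z_i$ such that $\sum_a\Phi_{ia}^2\le1$ a.s. Assume that for each $a$ only finitely many of the functions $\Phi_{ia}$ are nonzero. For finitely supported $u$ put*

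$$\Phi_i(u)=\sum_au_a\Phi_{ia},\qquad s^2(u)=\sum_i\operatorname{var}\Phi_i(u).$$

*There is a single coupling such that, for all such $u$ with $|u|=1$ and all $q\ge2$,*

$$\Big\|\sum_iD_i(\Phi_i(u))\Big\|_q\le C_0\,q\log(e+s^2(u)).\tag{2.3}$$

*The constant $C_0$ is absolute.*

We turn to the LIL. Given kernels $K_n$ with $\sigma_n^2=\operatorname{var}K_n(X)Y>0$, put

$$\phi(n)=(2n\sigma_n^2\log\log n)^{1/2},\qquad g_n=\{K_n(X)Y-EK_n(X)Y\}/\sigma_n.$$

Let $N_k(\epsilon)$ be the number of $L^2$-balls of radius $\epsilon$ needed to cover $\{g_n:2^k\le n<2^{k+1}\}$. We use the condition that, for some $C$ and $\beta$,

$$N_k(\epsilon)\le C\epsilon^{-\beta}\qquad\text{for all }k\text{ and }0<\epsilon\le1.\tag{2.4}$$

**THEOREM 3.** *Let $K_n$ vanish off $A_n$. Assume either the hypotheses of Theorem 1(a) and $b_nV(K_n)=O(\phi(n))$, or those of Theorem 1(c) and $(\log\lambda_n)^{d+3}V(K_n)=o(\phi(n))$. Then there is a coupling with*

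$$S_n(K_n)-T_n(K_n)=o(\phi(n))\quad\text{a.s.}\tag{2.5}$$

*If (2.4) also holds, then*

$$\limsup_{n\to\infty}\pm S_n(K_n)/\phi(n)=1\quad\text{a.s.}\tag{2.6}$$

In particular, (2.5) holds in every dimension if $E|Y|^p<\infty$ for some $p>2$ and $n^{1/p}V(K_n)=O(\phi(n))$. Condition (2.4) takes the place of Härdle's continuity condition on the covariances. A remark at the end of Section 3 shows that continuity alone does not suffice.

## 3. Proofs

We use two moment inequalities, valid for $q\ge2$ with absolute constants. If $\eta_i$ are independent centred Euclidean vectors with $|\eta_i|\le b$, then (Pinelis, 1994)

$$\Big\|\,\Big|\sum\eta_i\Big|\,\Big\|_q\le C\Big\{\Big(q\sum E|\eta_i|^2\Big)^{1/2}+qb\Big\}.\tag{3.1}$$

If $M$ is a continuous real martingale starting at zero, then (Barlow and Yor, 1982)

$$\|M_t\|_q\le Cq^{1/2}\|\langle M\rangle_t^{1/2}\|_q.\tag{3.2}$$

For Dudley's entropy bound, Sudakov's minoration and Gaussian concentration we refer to Ledoux and Talagrand (1991).

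**PROOF OF LEMMA 1.** *Reduction.* Put $S_a=\sum_i(\Phi_{ia}-E\Phi_{ia})$ and $\Gamma_a=\sum_iG_i(\Phi_{ia})$. It is enough to find a joint law of $S$ and $\Gamma$ under which $\langle u,S-\Gamma\rangle$ obeys (2.3). Indeed, each $G_i$ is generated by a sequence of independent normal variables. We can then sample $(Z_i)$ from its conditional law given $S$, and these normal variables from their conditional law given $\Gamma$.

We may also assume that there are finitely many coordinates, hence finitely many indices $i$, and that each vector $\Phi_i=(\Phi_{ia})_a$ takes finitely many values. To see this, keep the first $k$ coordinates and round each towards zero to a multiple of $1/k$. As $k\to\infty$, the two marginal laws converge weakly in the product topology, so the joint laws are tight. By Fatou's lemma every limit point satisfies (2.3).

*Embedding.* Fix $i$, and let $\Phi_i$ take the values $z_1,\dots,z_k$ with probabilities $\pi_1(0),\dots,\pi_k(0)$. Run the neutral Wright–Fisher diffusion $\pi(t)$ from this point (Ethier and Kurtz, 1986, Chapters 8 and 10). It is a continuous martingale in the probability simplex with

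$$d\langle\pi_j,\pi_l\rangle=\pi_j(\delta_{jl}-\pi_l)\,dt.$$

By Itô's formula, $E[\pi_j(t)(\delta_{jl}-\pi_l(t))]$ equals $e^{-t}$ times its initial value. Hence $\pi(\infty)$ is a vertex of the simplex, and it is the $j$th vertex with probability $\pi_j(0)$.

The martingale $M_i(t)=\sum_j\pi_j(t)z_j$ therefore starts at $E\Phi_i$, and $M_i(\infty)$ has the law of $\Phi_i$. Moreover $d\langle M_i\rangle=Q_i(t)\,dt$, where $Q_i(t)$ is the covariance matrix of the law $\sum_j\pi_j(t)\delta_{z_j}$. As $|z_j|\le1$,

$$0\preceq Q_i(t)\preceq I,\qquad EQ_i(t)=e^{-t}\operatorname{Cov}\Phi_i.\tag{3.3}$$

The same covariance identity underlies the stochastic localization of Eldan (2013).

Take these diffusions independent for different $i$, and put

$$M=\sum_i(M_i-M_i(0)),\qquad Q=\sum_iQ_i,\qquad \bar Q(t)=EQ(t)=e^{-t}\Sigma,$$

where $\Sigma=\operatorname{Cov}S$. Let $Q^+$ be the pseudoinverse of $Q$, and let $W'$ be an independent Brownian motion. By Lévy's characterization,

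$$dW=(Q^+)^{1/2}dM+(I-QQ^+)\,dW'$$

defines a standard Brownian motion, and $dM=Q^{1/2}dW$. Following Eldan, Mikulincer and Zhai (2020), set

$$S=\int_0^\infty Q^{1/2}\,dW,\qquad\Gamma=\int_0^\infty\bar Q^{1/2}\,dW.$$

Then $S=M(\infty)$ has the required law. Since $\bar Q$ is deterministic, $\Gamma$ is $N(0,\Sigma)$.

*The estimate in a fixed direction.* Let $|u|=1$, $s^2=\langle u,\Sigma u\rangle$ and $\tau=\log(e+s^2)$. We claim that, for every $t$,

$$\big\|\,|(Q(t)^{1/2}-\bar Q(t)^{1/2})u|\,\big\|_q\le C(q\tau)^{1/2}.\tag{3.4}$$

For a positive semidefinite matrix $B$ we have $B^{1/2}=(2/\pi)\int_0^\infty B(B+r^2)^{-1}dr$. Suppressing $t$, we get $Q^{1/2}-\bar Q^{1/2}=(2/\pi)\int_0^\infty J_r\,dr$, where

$$J_r=Q(Q+r^2)^{-1}-\bar Q(\bar Q+r^2)^{-1}=r^2(Q+r^2)^{-1}(Q-\bar Q)(\bar Q+r^2)^{-1}.$$

The first expression is a difference of two matrices between $0$ and $I$, so $|J_ru|\le1$. The second gives

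$$|J_ru|\le|(Q-\bar Q)v_r|,\qquad v_r=(\bar Q+r^2)^{-1}u.$$

The vector $v_r$ is deterministic. Thus $(Q-\bar Q)v_r=\sum_i(Q_i-EQ_i)v_r$ is a sum of independent centred vectors of length at most $|v_r|\le r^{-2}$. Since $Q_i^2\preceq Q_i$, their second moments add up to at most $\omega(r)^2=\langle v_r,\bar Qv_r\rangle$. By (3.1),

$$\|\,|J_ru|\,\|_q\le C\{q^{1/2}\omega(r)+qr^{-2}\}.\tag{3.5}$$

Diagonalize $\bar Q$, and use $\int_0^\infty r\lambda(\lambda+r^2)^{-2}dr=1/2$ for $\lambda>0$. This yields

$$\int_0^\infty r\,\omega(r)^2\,dr\le\tfrac12,\qquad\omega(r)\le sr^{-2}.$$

Splitting the next integral at $1+s$ and applying the Cauchy–Schwarz inequality, we obtain

$$\int_1^\infty\omega(r)\,dr\le\{\tfrac12\log(1+s)\}^{1/2}+1\le C\tau^{1/2}.$$

Now use $|J_ru|\le1$ for $r\le q^{1/2}$ and (3.5) for $r>q^{1/2}$. Minkowski's inequality gives (3.4).

*Integration in time.* By (3.2), Minkowski's inequality and (3.4),

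$$\Big\|\int_0^\tau\big\langle(Q^{1/2}-\bar Q^{1/2})u,dW\big\rangle\Big\|_q\le Cq^{1/2}(\tau\cdot q\tau)^{1/2}=Cq\tau.$$

The remaining part of $\langle u,S\rangle$ is $\sum_i\langle u,M_i(\infty)-M_i(\tau)\rangle$. Its terms are independent, centred and bounded by 2, and by (3.3) its variance is $e^{-\tau}s^2\le1$. So its $L^q$ norm is at most $Cq$, by (3.1). The remaining part of $\langle u,\Gamma\rangle$ is normal with the same variance. This proves (2.3). ∎

In the setting of Theorem 2, write $\Xi(\eta)$ for the supremum $\Xi$ with each $Y_i$ replaced by another function $\eta_i$ of $Z_i$.

**LEMMA 2.** *For every coupling and every $q\ge1$,*

$$\|\Xi(\eta)\|_q\le2\Big\|\sum|\eta_i|\Big\|_q+C(d)\Big(q\sum E\eta_i^2\Big)^{1/2}.$$

**PROOF.** The non-Gaussian part is at most $\sum(|\eta_i|+E|\eta_i|)$ for every box. Let $\mu=\sum_iE[\eta_i^2I(X_i\in\cdot)]$. The Gaussian part has variance at most $\mu(\mathbb R^d)$, and its increment between $R$ and $R'$ has variance at most $\mu(R\triangle R')$. Boxes form a Vapnik–Chervonenkis class. Their covering number at radius $\epsilon\mu(\mathbb R^d)^{1/2}$ is therefore bounded by a polynomial in $1/\epsilon$ that depends only on $d$. Dudley's bound and Gaussian concentration finish the proof. ∎

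**LEMMA 3.** *Let $E_j\subset(0,c_j]$, $j\ge1$, be disjoint Borel sets. Put*

$$Y_i^{(j)}=Y_iI(|Y_i|\in E_j),\qquad\Lambda_j=\sum_iP(|Y_i|\in E_j),\qquad L_j=\log(e+\Lambda_j).$$

*There is a single coupling such that, for all $j$ and all $q\ge2$,*

$$\|\Xi(Y^{(j)})\|_q\le C(d)\,c_jL_j^{d+1}(L_j+q).$$

**PROOF.** Fix $j$. The measure $\sum_iP(X_i\in\cdot,\,|Y_i|\in E_j)$ has mass $\Lambda_j$. On each axis, cut at the points where its marginal distribution function first reaches or exceeds the integers in $[1,\Lambda_j)$. This divides the axis into at most $2\Lambda_j+1$ consecutive cells. Each cell is a single point or an open interval of marginal mass at most one. Add empty cells to bring their number to $2^{\ell_j}$, with $\ell_j+1\le CL_j$.

A *grid box* is a product of unions of consecutive cells. It is *dyadic* if, on each axis, the indices of these cells form a dyadic interval. Counting dyadic boxes by their index sets, each point lies in $(\ell_j+1)^d$ of them. Each grid box is a disjoint union of at most $(2\ell_j+2)^d$ dyadic boxes.

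Apply Lemma 1, for all $j$ together, to

$$\Phi_{i,(j,B)}=c_j^{-1}(\ell_j+1)^{-d/2}\,Y_i^{(j)}I(X_i\in B),$$

where $B$ runs through the dyadic boxes of the $j$th grid. The squares add up to at most one because the $E_j$ are disjoint.

For a box $R$ of the $j$th grid, $Y_i^{(j)}I(X_i\in R)=\Phi_i(u)$ with a vector $u$ that is supported on the coordinates $(j,B)$ and has $|u|\le Cc_jL_j^d$. For such a vector $s^2(u)\le|u|^2\Lambda_j$. Hence

$$\Big\|\sum_iD_i\big(Y_i^{(j)}I(X_i\in R)\big)\Big\|_q\le Cq\,c_jL_j^{d+1}.\tag{3.6}$$

A *slab* is a set obtained by restricting one coordinate to one of the open cells. Every box is the disjoint union of a grid box and at most $2d$ boxes that each lie in a slab. This is seen by removing the two incomplete end cells, one coordinate after another.

For a slab $H$, the number of $i$ with $X_i\in H$ and $|Y_i|\in E_j$ is a sum of independent indicators with total mean at most one. Lemma 2 and (3.1) give

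$$\|\Xi(Y^{(j)}I(X\in H))\|_q\le Cq\,c_j.\tag{3.7}$$

There are at most $e^{CL_j}$ grid boxes and slabs. The $L^q$ norm of the maximum of that many variables is at most $e^C$ times their largest $L^{q+L_j}$ norm. Using (3.6) and (3.7) with $q+L_j$ in place of $q$ proves the lemma. ∎

**PROOF OF THEOREM 2.** For (b), apply Lemma 3 to the single set $E_1=(0,1]$, and use Markov's inequality with $q=s+2$.

For (a), we may scale so that $\sum E|Y_i|^p=1$. Take $E_j=(2^{-j},2^{1-j}]$. Then $\Lambda_j\le2^{jp}$, and Lemma 3 gives

$$\|\Xi(YI(|Y|\le1))\|_p\le\sum_{j\ge1}\|\Xi(Y^{(j)})\|_p\le C\sum_{j\ge1}2^{-j}(jp)^{d+2}\le C(p,d).$$

The variables $\eta_i=Y_iI(|Y_i|>1)$ satisfy $\sum E|\eta_i|^r\le1$ for $1\le r\le p$. By Rosenthal's inequality $\|\sum|\eta_i|\|_p\le C(p)$. Lemma 2 now gives $\|\Xi(\eta)\|_p\le C(p,d)$. ∎

**PROOF OF THEOREM 1.** If $K$ vanishes off $A_n$, then $K=KI_{A_i}$ for $i\le n$. By the definition of $V$, dominated convergence and the $L^2$-continuity of $D_i$,

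$$\Delta_n\le\sup_R\Big|\sum_{i\le n}D_i\big(Y_iI(X_i\in A_i\cap R)\big)\Big|\quad\text{a.s.}\tag{3.8}$$

We split the indices into finite consecutive blocks $I_k$ and couple different blocks independently. Within a block we apply Theorem 2 in dimension $d+1$, to the covariates $(X_i,i)$. The resulting supremum $\Xi_k$ then controls all subintervals of $I_k$.

(a) The passage from a moment inequality to an almost sure rate follows the scalar argument (see Shao, 1995). Choose the blocks $I_0,I_1,\dots$ so that, for $k\ge1$, the terms of (2.1) in $I_k$ add up to at most $2^{-qk}$. Let $\Xi_k$ correspond to the responses $\eta_i=Y_iI(X_i\in A_i)/b_i$.

Couple by Theorem 2(a), with exponent $q$, applied to $\eta_iI(|\eta_i|\le1)$. Bound the contribution of $\eta_iI(|\eta_i|>1)$ by Lemma 2 with exponent 1, noting that $|\eta_i|\le\eta_i^2$ there. We obtain $E\Xi_k\le C2^{-k}$, and so $\sum\Xi_k<\infty$ a.s.

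Put $U_n(R)=\sum_{i\le n}D_i(\eta_iI(X_i\in R))$. It follows that

$$\epsilon_l=\sup_{n>l}\sup_R|U_n(R)-U_l(R)|$$

is finite and tends to zero a.s. With $b_0=0$, the sum in (3.8) equals

$$\sum_{l=0}^{n-1}(b_{l+1}-b_l)\{U_n(R)-U_l(R)\}.$$

Therefore $\Delta_n\le\sum_{l<n}(b_{l+1}-b_l)\epsilon_l=o(b_n)$.

(b) The function $\psi(y)=\min(y^2,y^{p+1})$ increases on $[0,\infty)$, and

$$\int_0^\infty\psi(yt^{-1/p})\,dt=C(p)\,y^p.\tag{3.9}$$

Hence $E|Y|^p<\infty$ implies (2.1) with $b_n=n^{1/p}$ and $q=p+1$.

Conversely, take $K\equiv1$ and subtract consecutive sums. This gives $Y_n-EY-G_n(Y_n)=o(n^{1/p})$ a.s. Since $G_n(Y_n)=O((\log n)^{1/2})$ a.s., we have $Y_n=o(n^{1/p})$ a.s. The second Borel–Cantelli lemma yields $E|Y|^p<\infty$.

(c) We may assume $|Y|\le1$. Take $I_k=\{i:2^k\le\log(e+\lambda_i)<2^{k+1}\}$ and the responses $Y_iI(X_i\in A_i)$. Theorem 2(b) with $s=2^k$ and the Borel–Cantelli lemma give $\Xi_k=O(2^{k(d+3)})$ a.s. Sum over the blocks that meet $[1,n]$ and use (3.8). ∎

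**PROOF OF THEOREM 3.** Statement (2.5) is immediate from Theorem 1. It remains to prove that the standard normal variables $\xi_n=T_n(K_n)/(n^{1/2}\sigma_n)$ satisfy

$$\limsup\pm\xi_n/(2\log\log n)^{1/2}=1\quad\text{a.s.}\tag{3.10}$$

The argument applies to any centred functions $g_n$ of $(X,Y)$ that have variance one and satisfy (2.4).

For $n\le n'$ we have $E\xi_n\xi_{n'}=(n/n')^{1/2}Eg_ng_{n'}$, so that

$$E(\xi_n-\xi_{n'})^2\le2(n'-n)/n'+\|g_n-g_{n'}\|_2^2.$$

By (2.4) and Dudley's bound, the expected maximum of $\xi_n$ over $2^k\le n<2^{k+1}$ is bounded in $k$. Gaussian concentration and the Borel–Cantelli lemma give the upper bound in (3.10).

For the lower bound, fix an integer $B\ge2$ and take $n_j=B^j$. The contributions to $\xi_{n_j}$ from the indices $n_{j-1}<i\le n_j$ are independent and normal, with variance $1-1/B$. After division by $(2\log j)^{1/2}$, their upper limit is $(1-1/B)^{1/2}$. The remaining contributions have variance $1/B$, so a.s. they are eventually at most $2(B^{-1}\log j)^{1/2}$ in absolute value. Let $B\to\infty$. The other sign follows by symmetry. ∎

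**REMARK.** A condition such as (2.4) is needed. Let $X$ and $Y$ be independent and uniform on $[0,1]$ and $[-1,1]$ respectively. For $2^k\le n<2^{k+1}$, $k\ge1$, put

$$K_n(u)=\{1+2^{1/2}k^{-1/4}\cos(2\pi j_nu)\}\,I(0\le u\le1),$$

where $j_n$ runs cyclically through $1,\dots,\lfloor2^{k/4}\rfloor$. Then $V(K_n)=O(n^{1/4})$, and all covariance ratios tend to one. So the hypotheses of Härdle's Theorem 2 hold, with $u_n=2$ and $a_n=\log n$.

Within the $k$th block, however, $E(\xi_n-\xi_{n'})^2\ge k^{-1/2}$ whenever $j_n\ne j_{n'}$. By Sudakov's minoration and concentration, the block maximum is a.s. eventually at least $ck^{1/4}$. By (2.5), the upper limit in (2.6) is infinite.

## 4. Kernel estimators

Fix $x\in\mathbb R^d$. Let $K$ vanish off $[-1,1]^d$, with $V(K)<\infty$ and $\int K=1$. Let $h_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1/d$. Put $K_n(u)=K((u-x)/h_n)$ and $\nu_n=nh_n^d$. The Nadaraya–Watson estimator and its centring are

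$$m_n^*(x)=\frac{\sum_{i\le n}K_n(X_i)Y_i}{\sum_{i\le n}K_n(X_i)},\qquad\mu_n=\frac{EK_n(X)Y}{EK_n(X)}.$$

Assume that $X$ has a density $f$ near $x$. Assume also that $f$, $m$ and $v(u)=\operatorname{var}(Y\mid X=u)$ are continuous at $x$, with $f(x)v(x)>0$. Only large $n$ are considered.

Fix $2<p<\infty$. Our moment condition is that, for some $Y^*\ge0$ with $E(Y^*)^p<\infty$,

$$P(|Y|>y\mid X=u)\le P(Y^*>y)\qquad\text{for all }y\text{ and all }u\text{ near }x.\tag{4.1}$$

Write $H_n=K_n(X)(Y-\mu_n)$.

**THEOREM 4.** *Under the assumptions above, including (4.1), one can construct the sample together with a centred Gaussian sequence $T_n^*$, with $ET_n^*T_{n'}^*=\min(n,n')EH_nH_{n'}$, so that*

$$m_n^*(x)-\mu_n=\frac{T_n^*}{nEK_n(X)}+o\big(\nu_n^{-1+1/p}\big)\quad\text{a.s.}\tag{4.2}$$

*If, in place of (4.1), $Y=m(X)+\varepsilon$ with $\varepsilon$ independent of $X$, then such a construction exists if and only if $E|\varepsilon|^p<\infty$.*

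The remainder in (4.2) is smaller than the standard deviation of the Gaussian term by a power of $n$. In particular, we recover the familiar law

$$\limsup\pm\{m_n^*(x)-\mu_n\}\Big(\frac{\nu_n}{2\log\log n}\Big)^{1/2}=\Big(\frac{v(x)\int K^2}{f(x)}\Big)^{1/2}\quad\text{a.s.}\tag{4.3}$$

If $\mu_n-m(x)=O(h_n^2)$ and $\alpha\ge1/(d+4)$, then $m(x)$ may replace $\mu_n$ in (4.3).

**PROOF OF THEOREM 4.** By continuity,

$$EK_n(X)\sim h_n^df(x),\qquad\mu_n\to m(x),\qquad EH_n^2\sim h_n^df(x)v(x)\int K^2.$$

Put $S_n^*=\sum_{i\le n}K_n(X_i)(Y_i-\mu_n)$, which has mean zero. Bernstein's inequality gives

$$\sum_{i\le n}K_n(X_i)=nEK_n(X)\{1+O((\nu_n^{-1}\log n)^{1/2})\}\quad\text{a.s.}$$

Any Gaussian sequence with the stated covariances is $O((\nu_n\log n)^{1/2})$ a.s. Since $\log n=o(\nu_n^{1/p})$, the expansion (4.2) is equivalent to

$$S_n^*-T_n^*=o(\nu_n^{1/p})\quad\text{a.s.}\tag{4.4}$$

Assume (4.1). We apply Theorem 1(a) in dimension $d+1$, with covariate $(X,Y)$, response $1+|Y|$, and

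$$A_n=(x+h_n[-1,1]^d)\times\mathbb R,\qquad b_n=\nu_n^{1/p},\qquad q=p+1.$$

For large $n$, the $n$th term of (2.1) is at most $Ch_n^dE\psi((1+Y^*)\nu_n^{-1/p})$. As $h_n^d\le C(\nu_n-\nu_{n-1})$, the series converges by (3.9). The kernels

$$(u,y)\mapsto K_n(u)\,\frac{y-\mu_n}{1+|y|}$$

have uniformly bounded variation, and the corresponding sums are the $S_n^*$. This proves (4.4).

For the converse we first bound the increments of $H_n$. The boxes that approximate $K$ may be intersected with $[-1,1]^d$. It follows that $\int|K(tu)-K(u)|\,du\le CV(K)(t-1)$ for $1\le t\le2$. Hence, for $n\le n'\le2n$,

$$E|K_{n'}(X)-K_n(X)|\le Ch_n^d\,\frac{n'-n}{n},\qquad|\mu_{n'}-\mu_n|\le C\,\frac{n'-n}{n},$$

and consequently

$$E(H_{n'}-H_n)^2\le Ch_n^d\,(n'-n)/n.\tag{4.5}$$

This also verifies (2.4) for $H_n/\|H_n\|_2$, so (4.3) follows from (3.10).

Now let $Y=m(X)+\varepsilon$. If $E|\varepsilon|^p<\infty$, then (4.1) holds. Conversely, assume (4.4). By (4.5), $T_n^*-T_{n-1}^*$ has bounded variance, so it is $O((\log n)^{1/2})$ a.s. Thus $S_n^*-S_{n-1}^*=o(b_n)$ a.s.

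Given the first $n-1$ observations, this increment is distributed as $H_n+z$ for some number $z$. Considering $|z|>b_n$ and $|z|\le b_n$ separately, we find

$$P(|H_n+z|>b_n)\ge\min\{P(H_n=0),\,P(|H_n|>2b_n)\}.$$

Since $P(H_n=0)\to1$, Lévy's conditional Borel–Cantelli lemma gives $\sum P(|H_n|>2b_n)<\infty$. The kernel $|K|$ is bounded away from zero on a set of positive measure. Therefore

$$\sum_nh_n^d\,P(|\varepsilon|^p>C\nu_n)<\infty$$

for some $C$. As $\nu_{n+1}-\nu_n\le h_n^d$, this implies $E|\varepsilon|^p<\infty$. ∎

## 5. Orthogonal polynomial estimators

For series estimators it is better to bypass the variation and use Lemma 1 directly. Let $e_1,e_2,\dots$ be orthonormal with respect to a measure $\mu$ on $\mathbb R^d$, and put

$$K_r(x,u)=\sum_{j\le r}e_j(x)e_j(u).$$

Let $1\le\zeta_1\le\zeta_2\le\cdots$ be constants with $K_r(X,X)\le\zeta_r^2$ a.s. Given integers $r=r(n)$, write $S_n(x)$ and $T_n(x)$ for the sums belonging to the kernel $K_{r(n)}(x,\cdot)$. Put $t_n(x)=K_{r(n)}(x,x)$, and read $0/0$ as $0$.

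**THEOREM 5.** *Let $\|Y\|_p<\infty$ for some $2<p\le\infty$, and let $\zeta_{r(n)}=O(n)$.*

(a) *There is a coupling such that, for any fixed $\kappa\ge0$ and any nonrandom sets $\mathcal X_n$ of at most $n^\kappa$ points,*

$$\max_{x\in\mathcal X_n}\frac{|S_n(x)-T_n(x)|}{t_n(x)^{1/2}}=O\big(\zeta_{r(n)}\,n^{1/p}(\log n)^{9/2}\big)\quad\text{a.s.}$$

(b) *Fix $x$. Suppose that $X$ has a $\mu$-density $f$ with $f(u)E(Y^2\mid X=u)$ bounded, that $r(n)$ is nondecreasing, that $t_{2n}(x)=O(t_n(x))$, and that $\sigma_n^2\ge ct_n(x)>0$ for some $c>0$. If*

$$\zeta_{r(n)}^2=O\big(n^{1-2/p}(\log n)^{-9}\big),\tag{5.1}$$

*then $\limsup\pm S_n(x)/\phi(n)=1$ a.s.*

For a uniformly bounded system and bounded $Y$, condition (5.1) allows $r(n)$ to come within a power of $\log n$ of the sample size. Approximations for general series estimators that rest on Yurinskii's coupling, such as that of Belloni, Chernozhukov, Chetverikov and Kato (2015), require a higher power of $r(n)$ to be $o(n)$.

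**PROOF.** (a) Scale so that $\|Y\|_p\le1$. Put $Y_i'=Y_iI(|Y_i|\le i^{1/p})$ and $Y_i''=Y_i-Y_i'$. For each dyadic interval $J=((k-1)2^l,k2^l]$, with $k\ge1$ and $l\ge0$, and each $j\ge1$, define

$$\Phi_{i,(J,j)}=c_0\,\frac{I(i\in J)\,Y_i'}{(l+1)(\max J)^{1/p}}\cdot\frac{e_j(X_i)}{\zeta_j\log(2\zeta_j)}.$$

Each $i$ lies in one interval of each length. The sum of $e_j(X_i)^2$ over the indices with $2^s\le\zeta_j<2^{s+1}$ is at most $4^{s+1}$. So Lemma 1 applies when $c_0$ is a small absolute constant.

The interval $(0,n]$ is a disjoint union of at most $1+\log_2n$ dyadic intervals. Hence $K_r(x,X_i)Y_i'I(i\le n)=\Phi_i(u)$ for a finitely supported $u$ with

$$|u|\le Cn^{1/p}(\log n)^{3/2}\zeta_r\log(2\zeta_r)\,t_n(x)^{1/2},\qquad s^2(u)\le n|u|^2.$$

Use (2.3) with $q=(\kappa+2)\log n$, then Markov's inequality and the Borel–Cantelli lemma. This gives the stated bound for the contribution of the $Y_i'$.

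If $p=\infty$, then $Y_i''=0$. Otherwise $Y_i''=0$ eventually a.s., and

$$\sum_{i\le n}E|Y_i''|\le Cn^{1/p},\qquad\sum_{i\le n}E(Y_i'')^2\le Cn^{2/p}.$$

Also $|K_r(x,X)|\le\zeta_rt_n(x)^{1/2}$. After division by $t_n(x)^{1/2}$, the non-Gaussian contribution of the $Y_i''$ is therefore $O(\zeta_rn^{1/p})$. By the normal tail bound, their Gaussian contribution is $O(\zeta_rn^{1/p}(\log n)^{1/2})$. Both bounds hold a.s., uniformly on $\mathcal X_n$.

(b) By (a) and (5.1), $S_n(x)-T_n(x)=O(n^{1/2}\sigma_n)=o(\phi(n))$ a.s. For $n\le n'$, orthonormality gives

$$E\big[\{K_{r(n')}(x,X)-K_{r(n)}(x,X)\}^2Y^2\big]\le C\{t_{n'}(x)-t_n(x)\}.$$

Thus $\|g_{n'}-g_n\|_2^2\le C\{t_{n'}(x)-t_n(x)\}/t_n(x)$. Together with $t_{2n}(x)=O(t_n(x))$, this implies (2.4). Now apply (3.10). ∎

Consider finally the orthonormal Legendre polynomials, with $x\in(-1,1)$. Let $f$ have compact support in $(-1,1)$. Let $f$ and $w(u)=E(Y^2\mid X=u)$ be bounded, and continuous and positive at $x$.

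These polynomials are uniformly bounded on compact subsets of $(-1,1)$, and $K_r(x,x)\sim r/\{\pi(1-x^2)^{1/2}\}$ (Szegő, 1975). In particular we may take $\zeta_r^2=O(r)$. The Christoffel–Darboux formula gives

$$|K_r(x,u)|\le C\{|e_r(u)|+|e_{r+1}(u)|\}/|u-x|.$$

Hence $\int_{|u-x|>\delta}K_r(x,u)^2du=O(1)$ for each $\delta>0$, and $E|K_r(x,X)Y|=O(\log r)$. It follows that $\sigma_n^2\sim f(x)w(x)t_n(x)$ when $r(n)\to\infty$.

Suppose that $\|Y\|_p<\infty$ with $p>2$, that $r(n)\uparrow\infty$ with $r(2n)=O(r(n))$, and that $r(n)=O(n^{1-2/p}(\log n)^{-9})$. By Theorem 5, the estimator $m_n'(x)=\{nf(x)\}^{-1}\sum_{i\le n}K_{r(n)}(x,X_i)Y_i$ satisfies

$$\limsup\pm\{m_n'(x)-Em_n'(x)\}\Big(\frac{n}{2r(n)\log\log n}\Big)^{1/2}=\Big(\frac{w(x)}{\pi f(x)}\Big)^{1/2}(1-x^2)^{-1/4}\quad\text{a.s.}$$

**REMARK.** The moment conditions in Theorem 1(b) and in the additive model of Theorem 4 are exact. We make no such claim for the powers of the logarithm in Theorems 1(c), 2(b) and 5. The classical constructions give smaller powers than (2.2) on the line and for the uniform law on the square, and we have not determined the best exponent in general.
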